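\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\renewcommand{\thesection}{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{assume}{Assumption}

\newcommand{\bA}{\bar A}
\newcommand{\bB}{\bar B}
\newcommand{\bC}{\bar C}
\newcommand{\bK}{\bar K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\df}{def}

\title{\LARGE\bf A Conditional $n^{\gamma^{1-o(1)}}$ Lower Bound for Verifying Resilience of Closed-Loop Structured Systems}
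\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the time needed to decide whether a closed-loop structured system with $n$ states stays free of structurally fixed modes when any $\gamma$ feedback links fail. Gundeti, Moothedath and Chaporkar solved this problem for irreducible systems in time $O(2^{\gamma-1}n^{\gamma+2.5})$ and asked for a faster algorithm. Earlier reductions from the clique problem leave room for an exponent of order $\sqrt\gamma$. We give a deterministic parameterized reduction from $k$-clique in which $\gamma=k^{1+o(1)}$. Consequently, for every $\varepsilon>0$, verification cannot be done in time $f(\gamma)\,n^{O(\gamma^{1-\varepsilon})}$ unless $k$-clique on $N$ vertices can be solved in time $F(k)N^{o(k)}$. It also cannot be done in time $2^{\mathrm{poly}(\gamma)}n^{O(\gamma^{1-\varepsilon})}$ unless the Satisfiability Hypothesis of Stearns and Hunt fails. Both bounds hold for irreducible systems in which every link feeds a single state back to itself. They also hold for the problem of destroying all perfect matchings of a bipartite graph by deleting $\gamma$ edges.
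\end{abstract}

\begin{IEEEkeywords}
Structured systems, feedback link failures, structurally fixed modes, matching blockers, parameterized complexity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
In a large networked system, measurements reach the actuators over links that may break or be attacked. If too many links are lost, some closed-loop poles can no longer be moved. When only the zero pattern of the system is known, this loss shows up as a \emph{structurally fixed mode} (SFM), and it can be detected by a graph test \cite{PSS}. The operator, however, does not know which links will fail, and needs a guarantee for all failure sets up to a given size $\gamma$.

Gundeti, Moothedath and Chaporkar \cite{GMC} formulated this verification problem and proved it NP-hard. For irreducible systems with $n$ states, they lowered the cost of exhaustive search from $O(n^{2\gamma+2.5})$ to $O(2^{\gamma-1}n^{\gamma+2.5})$, and they named further improvement as an open direction. Since $n$ is large and $\gamma$ is small in the intended applications, the quantity to improve is the exponent of $n$. The earlier hardness proofs known to us spend about $k^2/2$ failures to encode a clique of size $k$. They are therefore consistent with a running time of $n^{O(\sqrt\gamma)}$.

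We close this gap up to a factor $\gamma^{o(1)}$ in the exponent, under either of two complexity assumptions. Logarithms are to base two, and we write
\[
\psi(x):=\sqrt{\log x\,\log\log x}.
\]
Our contributions are the following.
\begin{enumerate}
\item[$\bullet$] We reduce $k$-clique on $N$ vertices, for all large $k$, to the verification problem with $\gamma\leqslant k\,2^{5\psi(k)}$ and $n\leqslant 2^{k^{o(1)}}N^3$ (Theorem~\ref{th:main}). The reduction is deterministic and needs no assumption. The systems it produces are irreducible, have dedicated and collocated inputs and outputs, and have a diagonal feedback matrix.
\item[$\bullet$] Assuming that $k$-clique has no $F(k)N^{o(k)}$-time algorithm, we exclude time $f(\gamma)\,n^{O(\gamma/2^{6\psi(\gamma)})}$ for every computable $f$. Assuming the Satisfiability Hypothesis instead, we exclude time $2^{\mathrm{poly}(\gamma)}n^{O(\gamma^{1-\varepsilon})}$ for every $\varepsilon>0$ (Theorem~\ref{th:lower}).
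\item[$\bullet$] Under the same assumptions, we obtain the same bounds for the blocker problem for bipartite perfect matchings, from which \cite{GMC} derives its hardness result (Corollary~\ref{cor:block}).
\end{enumerate}

The difficulty is to force a small harmful failure set to make $k$ separate choices. Such a set is a violator of Hall's condition, and a violator normally does better by taking many overlapping candidates for one choice. We prevent this with a tensor power of a lossless expander. In the resulting set system, a small subfamily of positive deficiency must take nearly the same number of candidates for every choice. Playing two such systems against each other, with weights $2$ and $3$, forces that number to be exactly one.

Section~\ref{sec:prob} states the problem and the assumptions. Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:gadget} builds and analyzes the set system. Section~\ref{sec:complexity} contains the reduction and the lower bounds, and Section~\ref{sec:conclusion} concludes.

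\subsection{Related Work}
Fixed modes under a given list of failure scenarios are studied in \cite{PKKP}, and the resilience of the rank of a sparsity pattern in \cite{BCZ}. The hardness proof in \cite{GMC} starts from the blocker problem of Zenklusen et al.\ \cite{ZRP}. Guo and Shrestha \cite{GS} observed that a known reduction from the clique problem makes bipartite matching interdiction W[1]-hard in the number of deleted edges. Gaspers et al.\ \cite{GKOSS} proved W[1]-hardness of finding a small Hall violator, with parameter $\binom k2$. These are the closest earlier results. A quadratic parameter excludes only exponents $o(\sqrt\gamma)$, and we know of no stronger earlier bound for the verification problem or the blocker problem.

Our construction borrows from coding theory. Lemma~\ref{lem:hash} and its proof are those of Guruswami, Umans and Vadhan \cite{GUV} for Parvaresh--Vardy codes \cite{PV}, with small changes that make the maps linear and allow interleaving. Deriving a global property from a local code and expansion follows Sipser and Spielman \cite{SS}. Encoding the $k$ chosen vertices by a code with large symbols is familiar from parameterized inapproximability \cite{Lin21}, \cite{GLRSW}. Instance-independent gadgets play a comparable role in the hardness of minimum distance \cite{DMS} and of the biclique problem \cite{Lin18}. What is new here is the deficiency inequality of Lemma~\ref{lem:rigid} and its use in a two-sided reduction.

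\section{Problem Formulation}\label{sec:prob}
Let $\bA\in\{0,\star\}^{n\times n}$, $\bB\in\{0,\star\}^{n\times m}$ and $\bC\in\{0,\star\}^{p\times n}$ be the zero patterns of a system $\dot x=Ax+Bu$, $y=Cx$. Each entry $\bK_{ij}=\star$ of a pattern $\bK\in\{0,\star\}^{m\times p}$ is a \emph{feedback link} from output $j$ to input $i$. The closed-loop system $(\bA,\bB,\bC,\bK)$ has \emph{no SFMs} if, for some realization $(A,B,C)$, the matrices $A+BKC$ have no common eigenvalue as $K$ ranges over the realizations of $\bK$. For a set $\cL$ of links, $\bK^{\cL}$ denotes $\bK$ with those entries set to zero.

\subsection{Verification Problem}
\begin{problem}[\cite{GMC}]\label{prob:ver}
Given a system $(\bA,\bB,\bC,\bK)$ with no SFMs and an integer $\gamma\geqslant1$, decide whether the system is \emph{$\gamma$-resilient}, that is, whether $(\bA,\bB,\bC,\bK^{\cL})$ has no SFMs for every $\cL$ with $|\cL|\leqslant\gamma$.
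\end{problem}

Our lower bounds hold on the following class.

\begin{definition}\label{def:local}
A closed-loop structured system has \emph{local feedback} if the columns of $\bB$ are distinct columns of the identity pattern, $\bC=\bB^{T}$, and $\bK$ is the identity pattern.
\end{definition}

\subsection{Complexity Assumptions}
The \emph{clique problem} asks whether a simple graph on $N$ vertices has $k$ pairwise adjacent vertices. All algorithms in this paper are deterministic.

\begin{assume}\label{asm:clique}
The clique problem cannot be solved in time $F(k)N^{o(k)}$ for any computable $F$.
\end{assume}

\begin{assume}[Satisfiability Hypothesis \cite{SH}]\label{asm:sh}
There is no $\delta>0$ such that satisfiability of CNF formulas of length $L$ can be decided in time $2^{O(L^{1-\delta})}$.
\end{assume}

Both assumptions have traditionally been derived from the Exponential Time Hypothesis. We avoid that hypothesis, since subexponential algorithms for 3-SAT were reported in 2026. As Molter \cite{Molter} explains, the reported running times do not contradict Assumption~\ref{asm:sh}. Nor are they known to contradict the $k\times k$ Clique Hypothesis, which implies Assumption~\ref{asm:clique} by a result of Szeider described there.

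\section{Notations, Preliminaries and Existing Results}\label{sec:prelim}
The state digraph $\cD(\bA)$ has an edge $x_j\to x_i$ whenever $\bA_{ij}=\star$. The system is \emph{irreducible} if $\cD(\bA)$ is strongly connected. The closed-loop digraph $\cD(\bA,\bB,\bC,\bK)$ also has edges $u_j\to x_i$, $x_j\to y_i$ and $y_j\to u_i$ for the nonzero entries $\bB_{ij}$, $\bC_{ij}$ and $\bK_{ij}$, respectively.

\begin{proposition}[{\cite[Theorem 4]{PSS}}]\label{prop:sfm}
The system $(\bA,\bB,\bC,\bK)$ has no SFMs if and only if, in its closed-loop digraph,
a)~the strongly connected component of every state contains a feedback link, and
b)~some collection of vertex-disjoint cycles covers all states.
\end{proposition}

A \emph{perfect matching} of an $n\times n$ pattern is a set of $n$ nonzero entries in distinct rows and distinct columns. A \emph{zero block} is a pair of a row set $I$ and a column set $J$ such that all entries in $I\times J$ are zero.

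\begin{proposition}[Frobenius--K\H{o}nig; see \cite{LP}]\label{prop:fk}
An $n\times n$ pattern has no perfect matching if and only if it has a zero block with $|I|+|J|>n$.
\end{proposition}

Families of sets are indexed, so different members may be equal as sets. For a subfamily $\cS$, let $U(\cS)$ be the union of its members. Its \emph{deficiency} is
\[
\df(\cS):=|\cS|-|U(\cS)|.
\]
We write $[a]=\{1,\dots,a\}$ and $a_+=\max\{a,0\}$.

\section{A Set System with Rigid Deficiency}\label{sec:gadget}
Throughout this section, $r\geqslant2$, $d\geqslant1$ and $s\geqslant1$ are integers, and
\begin{equation}\label{eq:par}
\sigma=rs,\qquad D=d\sigma,\qquad q=320\,rDs.
\end{equation}
We fix a field $\F$ of characteristic two and size $Q\geqslant\max\{q,4^s\}$, and a set $\Lambda=\{\alpha_1,\dots,\alpha_q\}$ of $q$ elements of $\F$.

\subsection{Linear Maps with Few Collisions}
\begin{lemma}[after \cite{GUV}]\label{lem:hash}
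In time polynomial in $Q^D$ one can construct $\F$-linear maps $h_\alpha:\F^D\to\F^s$, $\alpha\in\Lambda$, with the following property. For every $w\geqslant1$ and every $S\subseteq(\F^D)^w$ with $|S|\leqslant2^s$,
\begin{equation}\label{eq:hash}
\sum_{\alpha\in\Lambda}|h_\alpha(S)|\geqslant(q-Ds)\,|S|,
\end{equation}
where $h_\alpha$ acts on each of the $w$ components.
\end{lemma}
\begin{proof}
Identify $\F^D$ with the polynomials in $\F[Y]$ of degree less than $D$. Find an irreducible $E\in\F[Y]$ of degree $D$ by exhaustive search. For $0\leqslant j<s$ let $f_j=f^{2^j}\bmod E$, and put
\[
h_\alpha(f)=\bigl(f_j(\alpha)^{1/2^j}\bigr)_{0\leqslant j<s}.
\]
The roots are unique because squaring is an automorphism of $\F$. If $f=\sum_ic_iY^i$ and $\rho_{ij}=Y^{i2^j}\bmod E$, then $f_j(\alpha)=\sum_ic_i^{2^j}\rho_{ij}(\alpha)$. Hence $f_j(\alpha)^{1/2^j}=\sum_ic_i\,\rho_{ij}(\alpha)^{1/2^j}$, and $h_\alpha$ is linear.

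\noindent\textbf{Case $w=1$:} Let $\kappa=|S|$ and $a=q-Ds$, and suppose that \eqref{eq:hash} fails. Then there are fewer than $a\kappa$ distinct tuples $(\alpha,f_0(\alpha),\dots,f_{s-1}(\alpha))$ with $\alpha\in\Lambda$ and $f\in S$. For $0\leqslant i<\kappa$, let $i_0,\dots,i_{s-1}$ be the binary digits of $i$. By counting coefficients, some nonzero polynomial
\[
\sum_{i<\kappa}\Phi_i(Y)\prod_{j<s}X_j^{i_j},\qquad\deg\Phi_i<a,
\]
vanishes on all these tuples. For $f\in S$, substituting $X_j=f_j(Y)$ gives a polynomial of degree less than $a+Ds=q$ that vanishes on $\Lambda$. Therefore
\[
\sum_{i<\kappa}\Phi_i\prod_{j<s}f_j^{i_j}=0\quad\text{in }\F[Y],\text{ for all }f\in S.
\]
These identities survive when we divide all $\Phi_i$ by their largest common power of $E$, so we may assume that $E$ does not divide them all. Modulo $E$ the identities read $\sum_{i<\kappa}\Phi_if^i=0$. A nonzero polynomial of degree less than $\kappa$ over the field $\F[Y]/(E)$ thus has $\kappa$ roots, a contradiction.

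\noindent\textbf{Case $w>1$:} For $c\in\F^w$ let $g_c(z_1,\dots,z_w)=\sum_ic_iz_i$. Under a uniformly random $c$, two distinct elements of $S$ have the same image with probability at most $1/Q$. As $\binom{|S|}{2}<Q$, some $g_c$ is injective on $S$. By linearity, $h_\alpha(g_c(z))$ is determined by $h_\alpha(z)$. Hence $|h_\alpha(S)|\geqslant|h_\alpha(g_c(S))|$, and the first case applies to $g_c(S)$.
\end{proof}

\subsection{Construction}
Split the coordinates of $\F^D$ into $d$ blocks of length $\sigma$. Let $b_{\alpha_i}:\F^D\to\F^\sigma$ be the projection on the $i$th block if $i\leqslant d$, and the zero map if $i>d$. Put $W=\F^\sigma\oplus\F^s$ and
\[
\pi_\alpha=(b_\alpha,h_\alpha):\F^D\to W .
\]
The first part of $\pi_\alpha$ will carry data, and the second part prevents collisions.

A \emph{point} is an element $\omega\in\Lambda^r$. A \emph{line in direction $j$} is a set of $q$ points obtained by fixing all coordinates except the $j$th. There are $rq^{r-1}$ lines, and each point lies on one line in each direction. A \emph{symbol} is an element of $W^{\otimes r}$. A \emph{label} of a line $\ell$ in direction $j$ is an element of
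\[
Z_j=W^{\otimes(j-1)}\otimes\F^D\otimes W^{\otimes(r-j)} .
\]
At a point $\omega\in\ell$, a label $z$ \emph{displays} the symbol $z[\omega]$ obtained by applying $\pi_{\omega_j}$ in the $j$th tensor factor.

\begin{definition}\label{def:family}
For an integer $\lambda\geqslant1$, let
\[
U_\lambda=\Lambda^r\times W^{\otimes r}\times[\lambda(10r-1)] .
\]
The family $\cF_\lambda$ contains, for every line $\ell$ and every label $z$ of $\ell$, exactly $10\lambda q$ copies of the set
\[
\{(\omega,z[\omega],i):\ \omega\in\ell,\ i\in[\lambda(10r-1)]\}\subseteq U_\lambda .
\]
These copies have \emph{type} $(\ell,z)$. A subfamily \emph{uses} the label $z$ on $\ell$ if it has a member of this type.
\end{definition}

For $T\in(\F^D)^{\otimes r}$ and a line $\ell$ in direction $j$, let $z_\ell(T)\in Z_j$ be obtained by applying $\pi_{\omega_i}$ in every factor $i\neq j$, where the $\omega_i$ are the fixed coordinates of $\ell$. Let $\cS_\lambda(T)$ consist of all members of $\cF_\lambda$ that have type $(\ell,z_\ell(T))$ for some $\ell$.

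\begin{lemma}\label{lem:honest}
For every $T$, we have $|\cS_\lambda(T)|=10r\lambda q^r$ and $\df(\cS_\lambda(T))=\lambda q^r$.
\end{lemma}
\begin{proof}
Each of the $rq^{r-1}$ lines contributes $10\lambda q$ members. The labels of all lines through $\omega$ display the same symbol there, namely $(\pi_{\omega_1}\otimes\dots\otimes\pi_{\omega_r})T$. The union therefore has $\lambda(10r-1)q^r$ elements.
\end{proof}

\subsection{The Deficiency Inequality}
In the next lemma, $t$ is a typical number of symbols that a subfamily displays at a point, and $\Delta$ is the average deviation from $t$. The lemma says that deviation costs deficiency, and that overlaps between labels recover little of it.

\begin{lemma}\label{lem:rigid}
For every $\cS\subseteq\cF_\lambda$ with $|\cS|\leqslant2^s$, there are an integer $t\geqslant0$ and a real $\Delta\geqslant0$ such that
\begin{itemize}
\item[(i)] $|U(\cS)|\geqslant\lambda(10r-1)q^r\,(t-\Delta)$;
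\item[(ii)] $\df(\cS)\leqslant\lambda q^r\bigl(t+\tfrac14(t-1)_+-3\Delta\bigr)$;
\item[(iii)] if $t=1$, $\Delta=0$ and $\df(\cS)=\lambda q^r$, then $\cS$ uses exactly one label on every line.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S_\ell$ be the set of labels that $\cS$ uses on $\ell$, and let $\kappa(\ell)=|S_\ell|\leqslant2^s$. Let $\mu(\omega)$ be the number of distinct symbols displayed at $\omega$ by used labels. Unless stated otherwise, expectations are over a uniformly random pair $(\omega,\ell)$ with $\omega\in\ell$. Both $\omega$ and $\ell$ are then uniform. Put
\[
a=\Ex\,(\kappa-\mu)_+,\qquad b=\Ex\,(\mu-\kappa)_+ .
\]
By Definition~\ref{def:family},
\begin{equation}\label{eq:count}
|\cS|\leqslant10r\lambda q^r\,\Ex\kappa,\qquad|U(\cS)|=\lambda(10r-1)q^r\,\Ex\mu .
\end{equation}
Since $\Ex\kappa-\Ex\mu=a-b$, this gives
\begin{equation}\label{eq:def}
\frac{\df(\cS)}{\lambda q^r}\leqslant\Ex\mu+10r(a-b).
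\end{equation}

\noindent\textbf{Step 1 (choice of $t$):} Let $\omega,\omega'$ be independent uniform points. Let $\omega^{(j)}$ take its first $j$ coordinates from $\omega'$ and the others from $\omega$. The points $\omega^{(j-1)}$ and $\omega^{(j)}$ are each uniform, and they lie on a common line $\ell_j$ in direction $j$. By the triangle inequality, $|\mu(\omega)-\mu(\omega')|$ is at most
\[
\sum_{j=1}^r\Bigl(|\mu(\omega^{(j-1)})-\kappa(\ell_j)|+|\kappa(\ell_j)-\mu(\omega^{(j)})|\Bigr).
\]
The expectation of this sum is $2r\,\Ex|\mu-\kappa|=2r(a+b)$. Hence for some value $t=\mu(\omega')$,
\begin{equation}\label{eq:poincare}
\Delta:=\Ex|\mu-t|\leqslant2r(a+b).
\end{equation}
As $|\Ex\mu-t|\leqslant\Delta$, statement (i) follows from \eqref{eq:count}.

\noindent\textbf{Step 2 (overlaps are small):} Fix a line $\ell$ in direction $j$. Identify $Z_j$ with $(\F^D)^w$, where $w=(\sigma+s)^{r-1}$. The symbol $z[\omega]$ determines $h_{\omega_j}(z)$, so $|h_{\omega_j}(S_\ell)|\leqslant\min\{\mu(\omega),\kappa(\ell)\}$ for all $\omega\in\ell$. Lemma~\ref{lem:hash} now gives
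\[
\sum_{\omega\in\ell}(\kappa(\ell)-\mu(\omega))_+\leqslant Ds\,\kappa(\ell).
\]
The left side is zero when $\kappa(\ell)\leqslant1$, because a used label displays a symbol at every point of its line. In all cases the left side is therefore at most $2Ds\,(\kappa(\ell)-1)_+$. Divide by $q=320rDs$ and average over $\ell$. Using
\[
(\kappa-1)_+\leqslant(\kappa-\mu)_++|\mu-t|+(t-1)_+,
\]
we obtain $160r\,a\leqslant a+\Delta+(t-1)_+$. In particular,
\begin{equation}\label{eq:overlap}
20r\,a\leqslant\tfrac14\bigl(\Delta+(t-1)_+\bigr).
\end{equation}

\noindent\textbf{Step 3 (conclusion):} Write $10r(a-b)=20ra-10r(a+b)$. By \eqref{eq:def}, \eqref{eq:poincare} and \eqref{eq:overlap},
\[
\frac{\df(\cS)}{\lambda q^r}\leqslant t+\Delta+\tfrac14\bigl(\Delta+(t-1)_+\bigr)-5\Delta,
\]
which implies (ii). Under the hypotheses of (iii), $\mu$ equals one everywhere, and $a=0$ by \eqref{eq:overlap}. Then \eqref{eq:def} reads $1\leqslant1-10rb$, so $b=0$. Thus $\kappa(\ell)=\mu(\omega)=1$ whenever $\omega\in\ell$.
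\end{proof}

\section{Complexity Results}\label{sec:complexity}
We first show that Problem~\ref{prob:ver} can express a question about two set systems with arbitrary conflicts between them. We then encode the clique problem in that question and derive the lower bounds.

\subsection{From Two Set Systems to a Structured System}
\begin{problem}[Paired deficiency problem]\label{prob:pair}
The input consists of families $\cF$ and $\cF'$ on disjoint ground sets $U$ and $U'$, a set $\Gamma\subseteq\cF\times\cF'$ of \emph{conflicts}, and integers $g\geqslant2$ and $1\leqslant\gamma<|\cF|+|\cF'|$. Decide whether there is a \emph{witness}: a pair $\cS\subseteq\cF$, $\cS'\subseteq\cF'$ such that $\cS\times\cS'$ contains no conflict and
\[
|\cS|+|\cS'|\leqslant\gamma,\qquad\df(\cS)+\df(\cS')\geqslant g .
\]
\end{problem}

Algorithm~\ref{alg:system} converts an instance into a structured system. A conflict becomes an entry of $\bA$. Conflicts therefore use none of the failure budget, and this lets us test all pairs of vertices of a clique with far fewer than $k^2$ failures.

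\begin{algorithm}[t]
\caption{Reduction of Problem~\ref{prob:pair} to Problem~\ref{prob:ver}}\label{alg:system}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $(\cF,U,\cF',U',\Gamma,g,\gamma)$
\Statex \textbf{Output:} $(\bA,\bB,\bC,\bK)$ and the same $\gamma$
\State Take a new set $H$ of size $g-1$. Index the states by the disjoint union of $\cF$, $\cF'$, $U$, $U'$ and $H$
\State Set $\bA_{ij}=\star$ if $i\in U\cup H$ or $j\in U'\cup H$\label{st:full}
\State Set $\bA_{ij}=\star$ if $i\in\cF$ and $j$ is an element of the set $i$\label{st:left}
\State Set $\bA_{ij}=\star$ if $j\in\cF'$ and $i$ is an element of the set $j$\label{st:right}
\State Set $\bA_{ij}=\star$ if $(i,j)\in\Gamma$\label{st:conf}
\State Set all other entries of $\bA$ to zero
\State For each $i\in\cF\cup\cF'$, add an input $u_i$ acting only on $x_i$, an output $y_i$ measuring only $x_i$, and the link $y_i\to u_i$
\end{algorithmic}
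\end{algorithm}

\begin{lemma}\label{lem:system}
The system built by Algorithm~\ref{alg:system} is irreducible, has local feedback and has no SFMs. It fails to be $\gamma$-resilient if and only if the instance of Problem~\ref{prob:pair} has a witness.
\end{lemma}
\begin{proof}
The feedback is local by construction. A state indexed by $H$ has edges to and from all states, so the system is irreducible. Identify the links with $\cF\cup\cF'$, and let $\cL$ be a set of at most $\gamma$ links. Some link lies outside $\cL$, so condition~a) of Proposition~\ref{prop:sfm} holds for $\bK^{\cL}$.

The only possible cycle through $u_i$ or $y_i$ is $x_i\to y_i\to u_i\to x_i$. A surviving link thus acts as a self-loop at $x_i$. Let $\bA_{\cL}$ be $\bA$ with $\star$ added at $(i,i)$ for each link $i\notin\cL$. Condition~b) holds exactly when $\bA_{\cL}$ has a perfect matching. By Proposition~\ref{prop:fk}, the failure of $\cL$ creates an SFM exactly when $\bA_{\cL}$ has a zero block with $|I|+|J|>n$. Note that
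\[
|\cF|+|\cF'|+|U|+|U'|=n-g+1 .
\]

\noindent\textbf{If part:} Given a witness, take $\cL=\cS\cup\cS'$ and
\begin{align*}
I&=\cS\cup\cF'\cup(U'\setminus U(\cS')),\\
J&=\cS'\cup\cF\cup(U\setminus U(\cS)).
\end{align*}
None of Steps~\ref{st:full}--\ref{st:conf} puts a $\star$ in $I\times J$. Since $I\cap J=\cL$, no surviving link does so either. This zero block has
\[
|I|+|J|=n-g+1+\df(\cS)+\df(\cS')>n .
\]

\noindent\textbf{Only-if part:} Let $I\times J$ be a zero block of $\bA_{\cL}$ with $|I|+|J|>n$. Both $I$ and $J$ are nonempty. By Step~\ref{st:full}, $I$ avoids $U\cup H$ and $J$ avoids $U'\cup H$. Put $\cS=I\cap J\cap\cF$ and $\cS'=I\cap J\cap\cF'$. The corresponding diagonal entries vanish, so $\cS\cup\cS'\subseteq\cL$. By Step~\ref{st:conf}, $\cS\times\cS'$ contains no conflict. By Steps~\ref{st:left} and~\ref{st:right}, $J$ avoids $U(\cS)$ and $I$ avoids $U(\cS')$. Hence
\begin{align*}
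|I|+|J|&\leqslant|\cF|+|\cS|+|\cF'|+|\cS'|\\
&\qquad+|U|-|U(\cS)|+|U'|-|U(\cS')|\\
&=n-g+1+\df(\cS)+\df(\cS').
\end{align*}
So $\df(\cS)+\df(\cS')\geqslant g$, and $(\cS,\cS')$ is a witness.

For $\cL=\emptyset$ the last argument would give $0\geqslant g$. The intact system therefore has no SFMs.
\end{proof}

\subsection{Reduction from the Clique Problem}
We use the notation of Section~\ref{sec:gadget}. The $d^{r-1}$ lines
\[
\Lambda\times\{\alpha_{i_2}\}\times\dots\times\{\alpha_{i_r}\},\qquad i_2,\dots,i_r\in[d],
\]
are called \emph{data lines}. Their labels lie in $Z_1=\F^D\otimes W^{\otimes(r-1)}$. The \emph{payload} of such a label is its image in $\F^D\otimes(\F^\sigma)^{\otimes(r-1)}$ under the projections $W\to\F^\sigma$. The payload space has dimension $P=d\sigma^r$.

View $T\in(\F^D)^{\otimes r}$ as an $r$-dimensional array. On the data line $\ell$ indexed by $(i_2,\dots,i_r)$, the payload of $z_\ell(T)$ is the subarray whose $j$th index lies in block $i_j$ for $j=2,\dots,r$. These subarrays are disjoint. Hence \emph{the payloads on all data lines can be prescribed independently by a choice of $T$}. Algorithm~\ref{alg:clique} stores one vertex in each of $k$ payloads.

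\begin{algorithm}[t]
\caption{Reduction of the clique problem to Problem~\ref{prob:pair}}\label{alg:clique}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A graph $G$ with $N\geqslant1$ vertices and $k\geqslant k_0$
\Statex \textbf{Output:} $(\cF,U,\cF',U',\Gamma,g,\gamma)$
\State Set $r=1+\lceil\sqrt{\log k/\log\log k}\,\rceil$, $d=\lceil k^{1/(r-1)}\rceil$ and $s=2\lceil\log k\rceil$. Define $\sigma,D,q$ by \eqref{eq:par}, and set $P=d\sigma^r$
\State Let $Q$ be the least power of two with $Q\geqslant4^s$ and $Q^P\geqslant N$
\State Let $(\cF,U)$ and $(\cF',U')$ be disjoint copies of $(\cF_2,U_2)$ and $(\cF_3,U_3)$
\State Choose distinct data lines $\ell_1,\dots,\ell_k$ and a map from the payload space onto the vertices of $G$. Let $v(z)$ be the image of the payload of $z$
\State Declare a conflict between a member of $\cF$ of type $(\ell_i,z)$ and a member of $\cF'$ of type $(\ell_j,z')$ if $i=j$ and $v(z)\neq v(z')$, or if $i\neq j$ and $\{v(z),v(z')\}$ is not an edge of $G$. There are no other conflicts\label{st:gamma}
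\State Set $g=5q^r$ and $\gamma=50rq^r$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
There is a constant $k_0$ such that the following holds. Given a graph $G$ on $N\geqslant1$ vertices and $k\geqslant k_0$, Algorithms~\ref{alg:clique} and~\ref{alg:system} produce an integer $\gamma$ and an irreducible system with local feedback, $n$ states and no SFMs, such that
\begin{itemize}
\item[(i)] $k\leqslant\gamma\leqslant k\,2^{5\psi(k)}$ and $n\leqslant2^{k^{o(1)}}N^3$, and the construction takes time $2^{k^{o(1)}}N^{O(1)}$;
\item[(ii)] $G$ has a clique of size $k$ if and only if the system is not $\gamma$-resilient.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{(i)} We have $d^{r-1}\geqslant k$, so there are enough data lines, and $\gamma\geqslant k$. Since $d\leqslant2k^{1/(r-1)}$,
\[
r\log d\leqslant r+\log k+\frac{\log k}{r-1}\leqslant r+\log k+\psi(k).
\]
Moreover, $q=320r^2s^2d$ and $r\log(320r^2s^2)=(3+o(1))\psi(k)$. Hence $\log\gamma\leqslant\log k+(4+o(1))\psi(k)$. For a suitable $k_0$ and all $k\geqslant k_0$,
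\begin{equation}\label{eq:budget}
q\leqslant\gamma\leqslant k\,2^{5\psi(k)}\leqslant k^2\leqslant2^s .
\end{equation}
In particular $Q\geqslant q$, as Section~\ref{sec:gadget} requires.

We have $\dim W=(1+1/r)\sigma$ and $(1+1/r)^r<3$. So $\F^D$, the label spaces and the symbol space all have dimension at most $3P$. Since $Q\leqslant2\cdot4^sN^{1/P}$, each of them has at most
\[
R:=Q^{3P}\leqslant2^{3(2s+1)P}N^3
\]
elements. As $\log P=O(\psi(k))$, we get $R\leqslant2^{k^{o(1)}}N^3$.

The two families together have $\gamma|Z_1|$ members. This exceeds $\gamma$, so the instance of Problem~\ref{prob:pair} is valid and Lemma~\ref{lem:system} applies. Also $|U|+|U'|+g\leqslant\gamma R$, and hence $n\leqslant2\gamma R$. Every step, including the construction of $\F$ by exhaustive search, takes time polynomial in $\gamma R$.

\noindent\textbf{(ii)} By Lemma~\ref{lem:system}, it suffices to show that $G$ has a clique of size $k$ if and only if there is a witness.

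\noindent\textbf{Only-if part:} Let $v_1,\dots,v_k$ form a clique. Choose $T$ with $v(z_{\ell_i}(T))=v_i$ for all $i$, and take $\cS=\cS_2(T)$ and $\cS'=\cS_3(T)$. There is no conflict between them. By Lemma~\ref{lem:honest}, their sizes add up to $50rq^r=\gamma$, and their deficiencies add up to $5q^r=g$.

\noindent\textbf{If part:} Let $(\cS,\cS')$ be a witness. By \eqref{eq:budget}, Lemma~\ref{lem:rigid} applies to both subfamilies. Let $(t,\Delta)$ and $(t',\Delta')$ be the resulting pairs, and put
\[
\tau=2t+3t',\qquad\eta=2\Delta+3\Delta' .
\]
The two inequalities that define a witness give
\[
|U(\cS)|+|U(\cS')|\leqslant\gamma-g=5(10r-1)q^r .
\]
Lemma~\ref{lem:rigid}(i) then yields $\eta\geqslant\tau-5$. Lemma~\ref{lem:rigid}(ii) yields
\begin{equation}\label{eq:knap}
5\leqslant\tau+\tfrac14\bigl(2(t-1)_++3(t'-1)_+\bigr)-3\eta .
\end{equation}
In particular $t$ and $t'$ are not both zero, so $2(t-1)_++3(t'-1)_+\leqslant\tau-2$. It follows that
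\[
3\max\{0,\tau-5\}\leqslant3\eta\leqslant\tfrac54\tau-\tfrac{11}2 .
\]
This forces $22/5\leqslant\tau\leqslant38/7$. Since $\tau$ is an integer, $\tau=5$, and therefore $t=t'=1$. Now \eqref{eq:knap} gives $\eta=0$, so $\Delta=\Delta'=0$.

Lemma~\ref{lem:rigid}(ii) now states that $\df(\cS)\leqslant2q^r$ and $\df(\cS')\leqslant3q^r$. The sum is at least $5q^r$, so both are equalities. By Lemma~\ref{lem:rigid}(iii), $\cS$ uses a label $z_i$ and $\cS'$ uses a label $z_i'$ on every line $\ell_i$. There are no conflicts, so Step~\ref{st:gamma} of Algorithm~\ref{alg:clique} gives $v(z_i)=v(z_i')$ for all $i$. For $i\neq j$ it shows that $v(z_i)$ is adjacent to $v(z_j')=v(z_j)$. Hence $v(z_1),\dots,v(z_k)$ form a clique of size $k$.
\end{proof}

\subsection{Lower Bounds on the Running Time}
\begin{theorem}\label{th:lower}
Consider Problem~\ref{prob:ver} for irreducible systems with local feedback.
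\begin{itemize}
\item[(i)] Under Assumption~\ref{asm:clique}, it cannot be solved in time $f(\gamma)\,n^{O(\gamma/2^{6\psi(\gamma)})}$ for any computable $f$. In particular, it cannot be solved in time $f(\gamma)\,n^{O(\gamma^{1-\varepsilon})}$ for any $\varepsilon>0$.
\item[(ii)] Under Assumption~\ref{asm:sh}, it cannot be solved in time $2^{O(\gamma^c)}n^{O(\gamma^{1-\varepsilon})}$ for any constants $c$ and $\varepsilon>0$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{(i)} Suppose that such an algorithm exists. Solve clique instances with $k<k_0$ by exhaustive search. For $k\geqslant k_0$, run the algorithm on the system of Theorem~\ref{th:main}. Here $\gamma$ depends only on $k$. Since $\gamma\geqslant k$,
\[
\gamma/2^{6\psi(\gamma)}\leqslant k\,2^{5\psi(k)}/2^{6\psi(k)}=o(k).
\]
As $n\leqslant2^{O(k)}N^3$, the total time is $F(k)N^{o(k)}$ for a computable $F$. This contradicts Assumption~\ref{asm:clique}. The second statement follows because $2^{6\psi(\gamma)}=\gamma^{o(1)}$.

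\noindent\textbf{(ii)} Suppose that such an algorithm exists. We may assume that $c\geqslant1$ and $\varepsilon<1$. Convert a CNF formula of large length $L$ into an equisatisfiable formula with $O(L)$ clauses of at most three literals each. Put $k=\lceil L^{1/(4c)}\rceil$, and split the clauses into $k$ groups of size $O(L/k)$.

Create a vertex for each group and each assignment to its variables that satisfies its clauses. Reject if some group has no such assignment. Join two vertices if they belong to different groups and agree on their shared variables. This graph has a clique of size $k$ exactly when the formula is satisfiable, and $\log N=O(L/k)$.

Apply Theorem~\ref{th:main}. Since $k=O(L^{1/4})$, the reduction takes time $2^{O(L/k)}$, and $\log n=O(L/k)$. For large $L$ we have $\gamma^c\leqslant k^{2c}=O(\sqrt L)$ and $\gamma^{1-\varepsilon}\leqslant k^{1-\varepsilon/2}$. The logarithm of the total running time is therefore
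\[
O\bigl(\sqrt L+L\,k^{-\varepsilon/2}\bigr)=O\bigl(L^{1-\varepsilon/(8c)}\bigr),
\]
which contradicts Assumption~\ref{asm:sh}.
\end{proof}

In Problem~\ref{prob:ver} only feedback links can fail. In the \emph{blocker problem} \cite{ZRP}, we are given a bipartite graph with a perfect matching, and we ask whether deleting at most $\gamma$ arbitrary edges can destroy all perfect matchings. A standard way of protecting edges carries the bounds over.

\begin{cor}\label{cor:block}
Both parts of Theorem~\ref{th:lower} hold, under their respective assumptions, for the blocker problem on bipartite graphs with $n$ vertices.
\end{cor}
\begin{proof}
Take the system of Theorem~\ref{th:main} and the row--column bipartite graph of the pattern $\bA_\emptyset$ from the proof of Lemma~\ref{lem:system}. Each edge comes either from a link or from $\bA$, and never from both. Replace every edge $\{i,j\}$ that comes from $\bA$ by a gadget. The gadget is a copy of $K_{\gamma+2,\gamma+2}$ on $i$, $j$ and $2\gamma+2$ new vertices, with the edge $\{i,j\}$ removed.

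The new vertices of a gadget are split evenly between the two sides. A perfect matching of the new graph therefore matches both or neither of $i$ and $j$ into the gadget. The gadget has $\gamma+1$ edge-disjoint perfect matchings, and so does its subgraph on the new vertices. Both options thus remain available after any $\gamma$ deletions. Hence deleting a set of at most $\gamma$ edges destroys all perfect matchings exactly when $\bA_{\cL}$ has no perfect matching, where $\cL$ is the set of deleted link edges.

The new graph thus has a blocker of size at most $\gamma$ exactly when the system is not $\gamma$-resilient. It has at most $2^{k^{o(1)}}N^6$ vertices, and $\gamma$ is unchanged. The proof of Theorem~\ref{th:lower} applies with $N^6$ in place of $N^3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We examined how far the $O(2^{\gamma-1}n^{\gamma+2.5})$ verification algorithm of \cite{GMC} can be improved. A clique of size $k$ can be encoded with $k^{1+o(1)}$ link failures in an irreducible system with local feedback (Theorem~\ref{th:main}). Under Assumption~\ref{asm:clique}, the exponent of $n$ therefore cannot be lowered to $\gamma^{1-\varepsilon}$, whatever computable function of $\gamma$ multiplies the running time. Under Assumption~\ref{asm:sh}, the same holds when that function is at most $2^{\mathrm{poly}(\gamma)}$ (Theorem~\ref{th:lower}). Both bounds extend to blockers of bipartite perfect matchings (Corollary~\ref{cor:block}).

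These bounds are asymptotic in $\gamma$. They do not exclude an exponent such as $\gamma/2$ or $\gamma/\log\gamma$. The remaining factor $2^{O(\psi(\gamma))}$ comes from the rate and the line length of the tensor construction. Whether the clique problem reduces to verification with $\gamma=O(k)$ is left open.

\begin{thebibliography}{99}
\bibitem{PSS} V.~Pichai, M.~E. Sezer and D.~D. \v{S}iljak, ``A graph-theoretic characterization of structurally fixed modes,'' \emph{Automatica}, vol.~20, no.~2, pp.~247--250, 1984.
\bibitem{GMC} R.~Gundeti, S.~Moothedath and P.~Chaporkar, ``Verification and design of resilient closed-loop structured system,'' arXiv:1712.08407, 2017.
\bibitem{PKKP} S.~Pequito, F.~Khorrami, P.~Krishnamurthy and G.~J. Pappas, ``Analysis and design of actuation-sensing-communication interconnection structures towards secured/resilient closed-loop systems,'' arXiv:1511.02963, 2015.
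\bibitem{BCZ} M.~A. Belabbas, X.~Chen and D.~Zelazo, ``On structural rank and resilience of sparsity patterns,'' arXiv:2107.11894, 2021.
\bibitem{ZRP} R.~Zenklusen, B.~Ries, C.~Picouleau, D.~de~Werra, M.-C. Costa and C.~Bentz, ``Blockers and transversals,'' \emph{Discrete Mathematics}, vol.~309, no.~13, pp.~4306--4314, 2009.
\bibitem{GS} J.~Guo and Y.~R. Shrestha, ``Parameterized complexity of edge interdiction problems,'' arXiv:1401.2532, 2014.
\bibitem{GKOSS} S.~Gaspers, E.~J. Kim, S.~Ordyniak, S.~Saurabh and S.~Szeider, ``Don't be strict in local search!'' in \emph{Proc. AAAI}, 2012; arXiv:1208.1688.
\bibitem{GUV} V.~Guruswami, C.~Umans and S.~Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{Journal of the ACM}, vol.~56, no.~4, 2009.
\bibitem{PV} F.~Parvaresh and A.~Vardy, ``Correcting errors beyond the Guruswami--Sudan radius in polynomial time,'' in \emph{Proc. FOCS}, 2005.
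\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Transactions on Information Theory}, vol.~42, no.~6, pp.~1710--1722, 1996.
\bibitem{Lin21} B.~Lin, ``Constant approximating $k$-clique is W[1]-hard,'' in \emph{Proc. STOC}, 2021.
\bibitem{GLRSW} V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun and K.~Wu, ``Almost optimal time lower bound for approximating parameterized CSP assuming ETH,'' in \emph{Proc. STOC}, 2025.
\bibitem{DMS} I.~Dumer, D.~Micciancio and M.~Sudan, ``Hardness of approximating the minimum distance of a linear code,'' \emph{IEEE Transactions on Information Theory}, vol.~49, no.~1, pp.~22--37, 2003.
\bibitem{Lin18} B.~Lin, ``The parameterized complexity of the $k$-biclique problem,'' \emph{Journal of the ACM}, vol.~65, no.~5, 2018.
\bibitem{SH} R.~E. Stearns and H.~B. Hunt~III, ``Power indices and easier hard problems,'' \emph{Mathematical Systems Theory}, vol.~23, pp.~209--225, 1990.
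\bibitem{Molter} H.~Molter, ``Running-time lower bounds under FPT $\neq$ W[1],'' arXiv:2611.26080, 2026.
\bibitem{LP} L.~Lov\'asz and M.~D. Plummer, \emph{Matching Theory}. North-Holland, 1986.
\end{thebibliography}
\end{document}
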